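# A short proof of the Berry–Esseen bound for the wavelet estimator with ρ-mixing linear process errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider the regression model $Y_i=g(t_i)+\varepsilon_i$ with an asymptotically equispaced design. The errors form a linear process with absolutely summable coefficients and a spectral density bounded away from zero. The innovations are centered, identically distributed and ρ-mixing, with $\rho(d)=O(d^{-\lambda})$ for some $\lambda>2$ and a finite moment of order $2+\delta$. We give a short proof of the Berry–Esseen bound of Ding and Li for the wavelet estimator of $g$ built from a regular scaling function. The proof uses adjacent blocks, so that no part of the sum is discarded, and the only result it quotes is Esseen's smoothing inequality. For $0<\delta\le1$ and resolution level $m$ it gives the bound $C(2^m/n)^{\delta/(2+3\delta)}$, which implies theirs.

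**MSC:** 60F05; 62G08

**Keywords:** wavelet estimator; ρ-mixing; Berry–Esseen bound; linear process; Newman's inequality

## 1 Introduction

A Berry–Esseen bound measures the uniform distance between the distribution function of a standardized statistic and the standard normal distribution function $\Phi$.

Many such bounds are known for regression estimators with dependent errors. Liang and Li [1] treated linear process errors. Li *et al.* [2] studied the wavelet estimator when the innovations are φ-mixing, Ding and Li [3] treated ρ-mixing innovations, and Tang *et al.* [4] considered asymptotically negatively associated errors. This paper gives a simpler proof of the main theorem of [3].

The model is
$$Y_i=g(t_i)+\varepsilon_i\quad(1\le i\le n),\tag{1.1}$$
where $g$ is an unknown function on $[0,1]$ and the points $0\le t_1\le\dots\le t_n\le1$ are nonrandom. The wavelet estimator of Antoniadis *et al.* [5] is
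$$\hat g_n(t)=\sum_{i=1}^n w_iY_i,\qquad w_i=\int_{A_i}E_m(t,s)\,ds.\tag{1.2}$$
Here $A_i=[s_{i-1},s_i]$, with $s_0=0$, $s_n=1$ and $s_i=(t_i+t_{i+1})/2$ otherwise. For $m=m(n)>0$ the kernel is
$$E_m(t,s)=2^mE_0(2^mt,2^ms),\qquad E_0(x,y)=\sum_{k\in\mathbb Z}\phi(x-k)\phi(y-k),$$
where $\phi$ is a real scaling function. In particular, the integer translates of $\phi$ are orthonormal.

**Definition 1.1** For a sequence $\{X_j\}$ and $d\ge1$, let $\rho(d)$ be the supremum of $|\operatorname{Corr}(U,V)|$ over all $k$ and all nonconstant real $U\in L_2(\sigma\{X_j:j\le k\})$ and $V\in L_2(\sigma\{X_j:j\ge k+d\})$. Put $\rho(0)=1$. The sequence is called ρ-mixing if $\rho(d)\to0$.

This condition is due to Kolmogorov and Rozanov [6], and Shao [7] proved moment inequalities under it. For sums of ρ-mixing variables, under suitable conditions, Wang and Hu [8] obtained the rate $n^{-1/6}\log n$ by a martingale method, and Lu *et al.* [9] reached $n^{-1/5}$ and $n^{-1/4}\log^{1/2}n$. Dedecker *et al.* [10] combined martingale approximation with Lindeberg's method. Their rates are faster than ours, but their applications concern bounded ρ-mixing variables or weighted sums of strictly stationary ones, and [3] assumes neither property.

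The proof in [3] truncates the linear process and separates large blocks by small ones. It then estimates three remainders, compares the large blocks with independent copies, applies the classical Berry–Esseen theorem to the copies, and restores the remainders with a perturbation lemma. It also imports two moment inequalities and several kernel estimates.

Our starting point is that the blocks need not be separated. Since $\sum_d d\rho(d)<\infty$, the characteristic function of the sum almost factorizes at every cut (Lemma 3.2). The small blocks, the three remainders and the perturbation lemma are therefore unnecessary. What is still needed about moments and about the kernel is proved directly, in a few lines each.

The ingredients have precedents. Lemma 3.2 is a ρ-mixing counterpart of Newman's inequality [11] for associated variables. Wood [12] used that inequality with adjacent blocks to obtain a Berry–Esseen theorem, and we follow the same plan. Arab and Oliveira [13] extended the inequality to sequences that are assumed to satisfy a covariance bound for Lipschitz functions. Telescoping inside a covariance is a familiar device for mixing sequences; see Rio [14]. The moment bound in Lemma 3.3 is of a known type. Its proof follows the approach of Rio [14] and of Dedecker and Doukhan [15], together with Marcinkiewicz's truncation argument.

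## 2 Assumptions and main results

The assumptions are those of [3].

- **(A1)** $\varepsilon_i=\sum_{k\in\mathbb Z}a_ke_{i-k}$ with $\sum_k|a_k|<\infty$. The $e_j$ are identically distributed, $Ee_0=0$, and $E|e_0|^{2+\delta}<\infty$ for some $\delta>0$. Their mixing coefficients satisfy $\rho(d)=O(d^{-\lambda})$ for some $\lambda>2$.
- **(A2)** $\{\varepsilon_i\}$ has a spectral density $f$ with $0<c_1\le f\le c_2<\infty$.
- **(A3)** (i) $\phi$ and its derivatives up to some fixed order are $O((1+|x|)^{-\ell})$ for every $\ell$. (ii) $\phi$ is Lipschitz, and $|\hat\phi(\xi)-1|=O(|\xi|)$ as $\xi\to0$. In particular, $\int\phi=1$.
- **(A4)** $g$ is Lipschitz and lies in a Sobolev space $H^\mu$ with $\mu>1/2$.
- **(A5)** $\max_i|s_i-s_{i-1}-n^{-1}|=o(n^{-1})$.
- **(A6)** The positive integers $p=p(n)$ and $q=q(n)$ satisfy $p+q\le3n$ and $q/p\to0$, and the following quantities tend to zero:
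$$\zeta_{1n}=\frac{q2^m}{p},\quad \zeta_{2n}=\frac{p2^m}{n},\quad \zeta_{3n}=n\Big(\sum_{|j|>n}|a_j|\Big)^2,\quad \zeta_{4n}=\Big\lfloor\frac{3n}{p+q}\Big\rfloor\rho(q).$$

**Remark 2.1** We have corrected evident misprints in the decay exponent and the limit point in (A3). The number $\delta$ is not defined in [3]; as in its Lyapunov estimate (3.12)–(3.13), we take the moment order to be $r=2+\delta$. Both $e_{i-k}$ and $e_{k-i}$ appear in [3]. The second convention only replaces $a_{i-j}$ by $a_{i+j}$ in (3.1) below, which does not affect the proof.

Write
$$h=\frac{2^m}{n},\qquad \sigma_n^2=\operatorname{Var}\hat g_n(t),\qquad S_n(t)=\frac{\hat g_n(t)-E\hat g_n(t)}{\sigma_n},\qquad u(q)=\sum_{j\ge q}\rho(j).$$
Also put $\delta_0=\min\{\delta,1\}$, $\|X\|_r=(E|X|^r)^{1/r}$ and $\Delta(X)=\sup_x|P(X\le x)-\Phi(x)|$. Statements about $S_n(t)$ presuppose $\sigma_n>0$, which holds for small $h$ by Lemma 3.1. The positive constants $c,C$ may change from line to line and do not depend on $n$ or $t$.

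**Theorem 2.1** (i) *Under (A1)–(A3) and (A5), for every $t\in[0,1]$,*
$$\Delta(S_n(t))\le C\,h^{\delta_0/(2+3\delta_0)}.\tag{2.1}$$

(ii) *Consequently, under (A1)–(A6), for every $t\in[0,1]$,*
$$\Delta(S_n(t))\le C\big\{\zeta_{1n}^{1/3}+\zeta_{2n}^{1/3}+\zeta_{2n}^{\delta/2}+\zeta_{3n}^{1/3}+\zeta_{4n}^{1/4}+u(q)\big\}.\tag{2.2}$$
*The last three terms may be omitted.*

Inequality (2.2) is Theorem 2.1 of [3].

**Corollary 2.1** *Assume (A1)–(A3) and (A5). If $h\to0$, then $\sup_t\Delta(S_n(t))\to0$. If $h=O(n^{-\theta})$ with $0<\theta\le1$, then $\sup_t\Delta(S_n(t))$ is $O(n^{-\theta/6})$ when $\delta\ge2/3$, and $O(n^{-\theta/5})$ when $\delta\ge1$.*

**Remark 2.2** Corollary 2.2 of [3] has the exponent $(\lambda(2\theta-1)+\theta-1)/(6\lambda+7)$, which is less than $\theta/6$. Its proof drops the term $\zeta_{2n}^{\delta/2}$, which is dominated by $\zeta_{2n}^{1/3}$ when $\delta\ge2/3$. In that range Corollary 2.1 improves it and needs no condition on the tails of $\{a_j\}$. For smaller $\delta$ we claim only the rate (2.1). We do not claim that this rate is optimal.

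## 3 Some lemmas

By (A1) and (1.2),
$$S_n(t)=\sum_{j\in\mathbb Z}b_je_j,\qquad b_j=\sigma_n^{-1}\sum_{i=1}^nw_ia_{i-j},\tag{3.1}$$
and the series converges absolutely in $L_2$. The first lemma contains everything we need about the estimator.

**Lemma 3.1** *Under (A1)–(A3) and (A5), there is $h_0>0$ such that, for $h\le h_0$ and all $t\in[0,1]$,*
$$\sigma_n>0,\qquad \sup_jb_j^2\le Ch,\qquad \sum_jb_j^2\le C.$$

*Proof of Lemma 3.1* By (A3), $\sum_k|\phi(x-k)|$ is bounded, so $|E_0(x,y)|\le C$ and $|E_0(x,y)-E_0(x,x)|\le C|x-y|$.

The continuous periodic function $G(x)=\sum_k\phi(x-k)$ satisfies $\int_0^1G=\int\phi=1$. By orthonormality, $\int_0^1G^2=\int\phi G=1$ as well, so $G\equiv1$. Hence the continuous periodic function $E_0(x,x)=\sum_k\phi(x-k)^2$ never vanishes. It follows that, for some $\eta\in(0,1]$,
$$E_0(x,y)\ge c\quad\text{whenever }|x-y|\le\eta.$$

Since $1/n\le h\le h_0$, (A5) gives $1/(2n)\le s_i-s_{i-1}\le2/n$ if $h_0$ is small. Thus $|w_i|\le Ch$. The interval $\{s\in[0,1]:|s-t|\le\eta2^{-m}\}$ contains at least $\eta/(2h)-2\ge\eta/(4h)$ of the $A_i$, and $w_i\ge ch$ for each of them. By (A2),
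$$\sigma_n^2=\int_{-\pi}^{\pi}\Big|\sum_jw_j\mathrm e^{\mathrm ij\omega}\Big|^2f(\omega)\,d\omega\ge2\pi c_1\sum_jw_j^2\ge ch.$$
With $A=\sum_k|a_k|$, we conclude that $|b_j|\le A\max_i|w_i|/\sigma_n\le C\sqrt h$. The Cauchy–Schwarz inequality gives $\sum_jb_j^2\le A^2\sum_iw_i^2/\sigma_n^2\le C$. □

In the rest of this section, $0<\delta\le1$ and $r=2+\delta$. Let $X_1,\dots,X_M$ be centered real variables in $L_r$ whose mixing coefficients are at most the numbers $\rho(d)$ of (A1). Constants do not depend on $M$. Put
$$U_l=X_1+\dots+X_l,\qquad U_0=0,\qquad \beta_j=\|X_j\|_r,\qquad\beta=\max_j\beta_j,$$
and let $Q_jV=E(V\mid X_1,\dots,X_j)-EV$.

Let $j\le l$, and let $U$ and $V$ be square integrable functions of $(X_1,\dots,X_j)$ and $(X_l,\dots,X_M)$, respectively. They may be complex, with $\operatorname{Cov}(U,V)=EUV-EU\,EV$. Then
$$\|Q_jV\|_2\le\rho(l-j)\|V\|_2,\qquad|\operatorname{Cov}(U,V)|\le\rho(l-j)\|U\|_2\|V\|_2.\tag{3.2}$$
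For real $V$, the first bound follows from $\|Q_jV\|_2^2=\operatorname{Cov}(Q_jV,V)$. For complex $V$, add the squared bounds for the real and imaginary parts. The second bound follows because $\operatorname{Cov}(U,V)=E(U\,Q_jV)$.

**Lemma 3.2** *Split $\{1,\dots,M\}$ into $N$ consecutive intervals, and let $Z_1,\dots,Z_N$ be the sums of the $X_j$ over them. With $\Lambda=\sum_{d\ge1}d\rho(d)<\infty$, we have, for all real $z$,*
$$\Big|E\mathrm e^{\mathrm izU_M}-\prod_{\nu=1}^NE\mathrm e^{\mathrm izZ_\nu}\Big|\le\Lambda(N-1)\beta^2z^2,\qquad\Big|EU_M^2-\sum_{\nu=1}^NEZ_\nu^2\Big|\le2\Lambda(N-1)\beta^2.$$

*Proof of Lemma 3.2* By splitting off one block at a time, it suffices to treat $N=2$. Put $V_l=X_l+\dots+X_M$ and $V_{M+1}=0$, so that $Z_1=U_k$ and $Z_2=V_{k+1}$ for some $k$. Telescope from both ends towards the cut:
$$\mathrm e^{\mathrm izZ_1}-1=\sum_{j\le k}\big(\mathrm e^{\mathrm izU_j}-\mathrm e^{\mathrm izU_{j-1}}\big),\qquad \mathrm e^{\mathrm izZ_2}-1=\sum_{l>k}\big(\mathrm e^{\mathrm izV_l}-\mathrm e^{\mathrm izV_{l+1}}\big).$$
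The $j$th term of the first sum depends only on $X_1,\dots,X_j$ and has modulus at most $|zX_j|$. The $l$th term of the second depends only on $X_l,\dots,X_M$ and has modulus at most $|zX_l|$. At most $d$ pairs $j\le k<l$ satisfy $l-j=d$, so (3.2) gives
$$\big|\operatorname{Cov}(\mathrm e^{\mathrm izZ_1},\mathrm e^{\mathrm izZ_2})\big|\le z^2\beta^2\sum_{j\le k<l}\rho(l-j)\le\Lambda\beta^2z^2.$$
The same count gives $|\operatorname{Cov}(Z_1,Z_2)|\le\Lambda\beta^2$. □

**Lemma 3.3** *For every interval $I\subset\{1,\dots,M\}$,*
$$\Big\|\sum_{j\in I}X_j\Big\|_r^2\le C\sum_{j\in I}\beta_j^2.$$

*Proof of Lemma 3.3* We may take $I=\{1,\dots,M\}$. Let $j\le l$ and $y>0$. Since $|Q_j(X_l1_{\{|X_l|\le y\}})|\le2y$, Chebyshev's inequality and (3.2) give
$$P(|Q_jX_l|>3y)\le y^{-2}\rho(l-j)^2E\big(X_l^21_{\{|X_l|>y\}}\big).$$
Multiplying by $ry^{r-1}$ and integrating over $y$, we obtain
$$\|Q_jX_l\|_r\le C\rho(l-j)^{2/r}\beta_l.\tag{3.3}$$

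Let $\psi(x)=|x|^\delta x$ and $H=\max_l\|U_l\|_r$. By convexity, $|U_l|^r-|U_{l-1}|^r\le r\psi(U_l)X_l$. Telescope again: $\psi(U_l)=\sum_{j\le l}D_j$, where $D_j=\psi(U_j)-\psi(U_{j-1})$ depends only on $X_1,\dots,X_j$ and satisfies
$$|D_j|\le2\big(|U_j|^\delta+|U_{j-1}|^\delta\big)|X_j|.$$
Hölder's inequality with exponents $r/\delta,r,r$, together with (3.3), gives
$$E|U_l|^r-E|U_{l-1}|^r\le r\sum_{j\le l}E(D_j\,Q_jX_l)\le CH^\delta\sum_{j\le l}\rho(l-j)^{2/r}\beta_j\beta_l.$$
Summing over $l$ and using $\sum_j\beta_j\beta_{j+d}\le\sum_j\beta_j^2$, we find
$$H^{2+\delta}\le CH^\delta\sum_{d\ge0}\rho(d)^{2/r}\sum_j\beta_j^2.$$
The series in $d$ converges because $2\lambda/r>4/3$. □

**Lemma 3.4** *If $EU_M^2=1$ and $\sum_j\beta_j^2\le B$, then*
$$\Delta(U_M)\le C\beta^{2\delta/(2+3\delta)},$$
*where $C$ depends only on $B$, $\delta$ and $\rho(\cdot)$.*

*Proof of Lemma 3.4* Put $\gamma=\beta^{2\delta/(2+3\delta)}$ and $\tau=\gamma^{2/\delta}$, so that $\beta^2=\tau\gamma^3$. As $\Delta\le1$, we may assume that $\gamma$ is below a small constant. Then $\beta^2\le\tau\le\gamma^2$.

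Form consecutive blocks from left to right, closing a block as soon as the sum of its $\beta_j^2$ reaches $\tau$. The last block may be incomplete. Each block has $\sum\beta_j^2\le2\tau$, and the number $N$ of blocks satisfies $N-1\le B/\tau$. Let $Z_\nu$ be the block sums, with variances $v_\nu$ and characteristic functions $\varphi_\nu$, and put $v=\sum_\nu v_\nu$. Lemma 3.2 gives
$$\Big|E\mathrm e^{\mathrm izU_M}-\prod_\nu\varphi_\nu(z)\Big|\le C\gamma^3z^2,\qquad|v-1|\le C\gamma^3\le\tfrac12.\tag{3.4}$$
Lemma 3.3 gives
$$v_\nu\le C\tau\le C\gamma^2,\qquad\sum_\nu E|Z_\nu|^r\le CB\tau^{\delta/2}\le C\gamma.\tag{3.5}$$

We estimate the product in the classical way. Let $|z|\le T:=\kappa/\gamma$, where the constant $\kappa>0$ is small enough that $v_\nu z^2\le1$ for all $\nu$. We have $|\mathrm e^{\mathrm iy}-1-\mathrm iy+y^2/2|\le|y|^r$ for real $y$, and $|\mathrm e^{-y}-1+y|\le y^{r/2}$ for $y\ge0$. Since $v_\nu^{r/2}\le E|Z_\nu|^r$, these give $|\varphi_\nu(z)-\mathrm e^{-v_\nu z^2/2}|\le2|z|^rE|Z_\nu|^r$. Hence
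$$\varphi_\nu(z)=\mathrm e^{-v_\nu z^2/2}(1+\xi_\nu),\qquad|\xi_\nu|\le4|z|^rE|Z_\nu|^r.$$
By (3.5), after decreasing $\kappa$ if necessary,
$$R:=\sum_\nu|\xi_\nu|\le C\gamma|z|^r\le C\kappa^\delta\gamma^{1-\delta}z^2\le z^2/8.$$
As $|\prod_\nu(1+\xi_\nu)-1|\le R\mathrm e^R$ and $v\ge1/2$, it follows that
$$\Big|\prod_\nu\varphi_\nu(z)-\mathrm e^{-vz^2/2}\Big|\le C\gamma|z|^r\mathrm e^{-z^2/8}.$$
Combining this with (3.4) and $|\mathrm e^{-vz^2/2}-\mathrm e^{-z^2/2}|\le|v-1|z^2/2$, we get
$$\big|E\mathrm e^{\mathrm izU_M}-\mathrm e^{-z^2/2}\big|\le C\gamma^3z^2+C\gamma|z|^r\mathrm e^{-z^2/8}\qquad(|z|\le T).$$
Lemma A.1 now yields $\Delta(U_M)\le C(\gamma^3T^2+\gamma+1/T)\le C\gamma$. □

## 4 Proofs of the main results

*Proof of Theorem 2.1* (i) Since $\Delta\le1$, we may assume $h\le h_0$. By (3.1), $d_J:=\|\sum_{|j|\le J}b_je_j\|_2\to1$ as $J\to\infty$. For $J$ so large that $d_J\ge1/2$, apply Lemma 3.4, with $\delta_0$ in place of $\delta$, to the variables $b_je_j/d_J$, $|j|\le J$. By Lemma 3.1 they satisfy $\beta^2\le Ch$ and $\sum_j\beta_j^2\le C$, so
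$$\Delta\Big(d_J^{-1}\sum_{|j|\le J}b_je_j\Big)\le Ch^{\delta_0/(2+3\delta_0)},$$
with $C$ independent of $J$. These sums converge to $S_n(t)$ in $L_2$ and $\Phi$ is continuous, so the bound passes to the limit.

(ii) By the weighted arithmetic–geometric mean inequality and $q2^m\ge1$,
$$h^{\frac{\delta_0}{2+3\delta_0}}=\big(p^{-1/3}\big)^{\frac{3\delta_0}{2+3\delta_0}}\big((ph)^{\delta_0/2}\big)^{\frac2{2+3\delta_0}}\le p^{-1/3}+(ph)^{\delta_0/2}\le\zeta_{1n}^{1/3}+\zeta_{2n}^{\delta_0/2}.$$
The exponent $\delta_0/2$ either equals $\delta/2$ or lies between $1/3$ and $\delta/2$. In both cases $\zeta_{2n}^{\delta_0/2}\le\zeta_{2n}^{1/3}+\zeta_{2n}^{\delta/2}$. Thus (2.1) implies (2.2), even without its last three terms. □

*Proof of Corollary 2.1* Apply (2.1). The exponent $\delta_0/(2+3\delta_0)$ is positive and increasing in $\delta_0$. It equals $1/6$ at $\delta_0=2/3$ and $1/5$ at $\delta_0=1$. □

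## Appendix

**Lemma A.1** (Esseen's smoothing inequality; Feller [16], Section XVI.3) *For every centered real random variable $X$ and every $T>0$,*
$$\Delta(X)\le\frac1\pi\int_{-T}^T\frac{|E\mathrm e^{\mathrm izX}-\mathrm e^{-z^2/2}|}{|z|}\,dz+\frac{24}{\pi\sqrt{2\pi}\,T}.$$
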